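# On the Optimal Reliability of Permutation and List Decoding for Polar-like Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive cancellation (SC) decoding can be strengthened by storing a list of paths or by running it on several permutations of the received word. The second method calls for symmetric codes, and it has been conjectured to lose its efficiency at large block lengths.

We determine the best reliability that the two methods can provide together. Fix a binary memoryless symmetric channel $W$ with finite output alphabet and a rate $0<R<I(W)<1$. Over all binary linear codes of length $n=2^m$ and rate at least $R$, the smallest error probability of $P$ permuted decoders, each storing at most $L$ paths, satisfies
$$-\log P_e=n^{o(1)}\min\{n,\;P\sqrt{n\log 2L}\}.$$
For $L>1$, our construction lets the list size vary during decoding. The optimum is attained by capacity-achieving codes, with all permutations being automorphisms. In particular, $\sqrt n$ plain SC decoders reach error probability $2^{-n^{1-o(1)}}$, for which a single list decoder needs $2^{n^{1-o(1)}}$ paths. We also give a lower bound on the gap to capacity under permuted SC decoding.

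**Index Terms:** Polar codes, Permutation decoding, List decoding, Lifted codes, Error probability.

## I. Introduction

Polar codes achieve the capacity of binary memoryless symmetric (BMS) channels under SC decoding [2]. At a fixed rate below capacity, their error probability is $2^{-n^{1/2+o(1)}}$ [3]. The exponent $1/2$ can be brought close to 1 with large kernels [14] or with an algebraically decoded outer code [15]. In practice, however, one keeps Arıkan's recursion and improves the decoder in one of two ways.

The first is successive cancellation list (SCL) decoding [4], [5], usually applied to codes with dynamic frozen symbols [6]. Mondelli, Hassani and Urbanke [12] studied the effect of a bounded list on the gap to capacity, and Coşkun and Pfister [13] related the required list size to conditional entropies. The second is permutation decoding, also called automorphism ensemble decoding [5], [7], [8]. It runs independent SC decoders and needs no path sorting. Codes have been designed for it at short and moderate lengths [7], [9], [10].

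The asymptotic evidence on permutation decoding has been negative. Ivanov and Urbanke [1] showed that several forms of symmetry force exponentially large lists, and later that standard polar codes have few useful affine automorphisms [11]. In [1] they conjectured that permutation decoding loses much of its efficiency for long codes. They also asked for partially symmetric polynomial codes that would serve permutation decoding as polar subcodes serve list decoding.

In this paper, we construct such codes and prove that they are optimal, up to a factor $n^{o(1)}$ in the logarithm of the error probability. At a fixed rate below capacity, $P\le\sqrt n$ permutations multiply this logarithm by $P$, as if the decoders failed independently. A list of size $L$ multiplies it only by $\sqrt{\log 2L}$. On this scale, $P$ permutations are worth a list of size $2^{P^2}$. To our knowledge, permutation decoding was not previously known to improve the exponent $1/2$.

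The conjecture in [1] is informal. Our result refutes it when efficiency means the best error probability at a fixed rate below capacity. For the gap to capacity we prove a bound that supports it (Proposition 2).

Our codes are products of a short polar code and a lifted code of Guo, Kopparty and Sudan [16], with a third factor when lists are used. The main step is to choose $P$ automorphisms that cannot all be defeated by much fewer than $P\sqrt n$ unreliable symbols, however these symbols are placed.

## II. Background

We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base 2. Throughout, $W$ is a BMS channel with finite output alphabet and $0<I(W)<1$. Asymptotic notation refers to $m\to\infty$ and may depend only on $W$ and $R$.

For a received vector $\mathbf y$ and a binary word $e$, let $\mathbf y^e$ be obtained by applying the symmetry of $W$ at the positions where $e$ is 1. Thus $W^n(\mathbf y^e\mid f+e)=W^n(\mathbf y\mid f)$.

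### A. Polynomial codes

A word of length $n=2^m$ is a Boolean function
$$f=\sum_{v\in\{0,1\}^m}u_vx^v,\qquad x^v=\prod_{j}x_j^{v_j}.$$
Let $z(v)$ be the number of zeros in $v$, so that $x^v$ has weight $2^{z(v)}$. We order the indices lexicographically, with $v_0$ most significant and 1 before 0. The digits 1 and 0 correspond to the channel transforms $W^{(-)}$ and $W^{(+)}$, respectively. The indices beginning with a string $\omega$ form the *block* $\omega$.

Let $\mathcal C$ be a linear code. A prefix of a coefficient vector is *admissible* if some codeword has this prefix. We call $v$ an *information index* if some codeword has its first nonzero coefficient at $v$. There are $\dim\mathcal C$ such indices. An admissible prefix has two admissible extensions at an information index and one at any other index. This is the representation by dynamic frozen symbols [6].

### B. List and permutation decoding

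The *metric* of a prefix is the sum of $W^n(\mathbf y\mid f)$ over all binary words $f$ with this prefix. An SCL decoder has prescribed list sizes $L_v$, which may depend on $v$ as in [13]. At index $v$, it extends its stored prefixes in all admissible ways and retains up to $L_v$ of largest metric. Ties are broken uniformly at random. SC decoding is the case $L_v=1$.

**Definition 1.** A *$(P,L)$-decoder* for $\mathcal C$ has $P$ members. Member $i$ applies a fixed coordinate permutation $\pi_i$ to $\mathbf y$, runs an SCL decoder for $\pi_i(\mathcal C)$ with all $L_v\le L$, and undoes the permutation. The output is a most likely codeword among those found by the members.

The permutations need not be automorphisms. The block error probability $P_e$ refers to a uniformly chosen codeword.

### C. Log-likelihood ratios

We recall the standard description of the SC recursion [2]. If $c$ is transmitted, the signed log-likelihood ratios
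$$\lambda(x)=(-1)^{c(x)}\ln\frac{W(y_x\mid0)}{W(y_x\mid1)}$$
are i.i.d. with values in $[-M,+\infty]$, for a constant $M$. For a string $\omega$, define a function $\lambda^{(\omega)}$ of the remaining variables, starting from $\lambda$, by
$$\lambda^{(\omega1)}=\lambda^{(\omega)}(0,\cdot)\boxplus\lambda^{(\omega)}(1,\cdot),\qquad
\lambda^{(\omega0)}=\lambda^{(\omega)}(0,\cdot)+\lambda^{(\omega)}(1,\cdot),$$
where
$$\lambda\boxplus\lambda'=\ln\frac{1+e^{\lambda+\lambda'}}{e^\lambda+e^{\lambda'}}\ \ge\ \min\{\lambda,\lambda'\}-\ln2. \tag{1}$$
The values of $\lambda^{(\omega)}$ are signed ratios for the synthetic channel $W^{(\omega)}$. In particular, $\mathbb E\,e^{-\lambda^{(\omega)}/2}$ is its Bhattacharyya parameter $Z(W^{(\omega)})$.

Consider a prefix that is correct before block $\omega$ and ends with that block. Its coefficient of $x^\omega$ is a function of the remaining variables. If this function differs from the correct one by $e$, then
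$$\frac{\text{metric of the prefix}}{\text{metric of the correct prefix}}=\exp\Big(-\sum_{\gamma:\,e(\gamma)=1}\lambda^{(\omega)}(\gamma)\Big). \tag{2}$$

### D. Decoding efficiency

Let $P_e^*(n,R,P,L)$ be the minimum of $P_e$ over all binary linear codes of length $n$ and rate at least $R$, and all their $(P,L)$-decoders.

**Theorem 1.** *Let $W$ be a BMS channel with finite output alphabet, and let $0<R<I(W)<1$. Uniformly in $P,L\ge1$,*
$$-\log P_e^*(n,R,P,L)=n^{o(1)}\min\big\{n,\;P\sqrt{n\log2L}\big\}.$$
*This is attained by codes of rate $I(W)-o(1)$, with every $\pi_i$ a linear automorphism of the code. For $L=1$, one sequence of codes serves all $P$.*

**Corollary 1.** *Under the same assumptions, fix $1/2<\theta<1$ and require $P_e\le2^{-n^\theta}$. With $L=1$, the smallest possible $P$ is $n^{\theta-1/2+o(1)}$. With $P=1$, the smallest possible $L$ is $2^{n^{2\theta-1+o(1)}}$.*

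**Remark.** A BMS channel with continuous output, such as the Gaussian channel, has symmetric finite quantizations with arbitrarily small loss of capacity. Theorem 1 applies once such a quantizer is placed before the decoder.

## III. Arbitrary Linear Codes

We begin with two limitations that hold whatever symmetry the code has. Put
$$\varepsilon=\sum_y\min\{W(y\mid0),W(y\mid1)\}.$$
This is positive because $I(W)<1$.

**Proposition 1.** *Every $(P,L)$-decoder for a linear code of rate at least $R>0$ satisfies*
$$P_e\ge\tfrac12\,\varepsilon^{\min\{n,Pd\}},\qquad d=2^{O(\sqrt m)}\sqrt{n\log2PL}.$$

For the second statement, let
$$\Delta_n=\frac1n\sum_v\min\{I(W^{(v)}),\,1-I(W^{(v)})\}.$$
This measures the unpolarized channels, which are responsible for the gap to capacity of polar codes [18].

**Proposition 2.** *If a linear code $\mathcal C$ has a $(P,1)$-decoder with $P_e\le1/2$, then*
$$I(W)-R(\mathcal C)\ge\Delta_n-O\Big(m\sqrt{\log(4P)/n}\Big).$$
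*For $\log P\le n^{1/6}$, the right-hand side is $(1-o(1))\Delta_n$.*

### A. Proof of Proposition 1

We can realize $W$ as follows. With probability $\varepsilon$ a position is *erased*, meaning that its output is drawn from $\min\{W(\cdot\mid0),W(\cdot\mid1)\}/\varepsilon$. This distribution is symmetric and independent of the input. Erasing all positions gives $P_e\ge\varepsilon^n/2$.

Let $D=\lceil\log2PL\rceil$, and let $B=2^b$ be the least power of two with $B\ge2D/R$. If $B>n$, we can take $d\ge n$ and are done. Otherwise, fix a member and consider the blocks $\omega\in\{0,1\}^{m-b}$ of its permuted code.

At least a fraction $R/2$ of these blocks contain $RB/2\ge D$ or more information indices. By Hoeffding's inequality, one of them has
$$z(\omega)\le(m-b)/2+\sqrt{m\ln(2/R)}.$$
The support $S$ of $x^\omega$ then has size $B2^{z(\omega)}\le d$.

There are at least $2^D$ admissible prefixes that vanish before block $\omega$ and end with it. Padding any of them with zero coefficients gives a word $e$ supported in $S$. Adding the prefix of $e$ preserves admissibility up to the end of the block, and it turns metrics for $\mathbf y$ into metrics for $\mathbf y^e$. Hence, at the end of the block, the list for $\mathbf y^e$ is distributed as the list for $\mathbf y$ shifted by this prefix.

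Fix the transmitted word. Condition on the erasure of the sets $S$ of all members, mapped back to the original coordinates. This event has probability at least $\varepsilon^{Pd}$.

For each member, $\mathbf y^e$ and $\mathbf y$ now have the same distribution. Thus at least $2^D$ prefixes, including the correct one, are equally likely to be in its list. The correct prefix survives with probability at most $L2^{-D}\le1/(2P)$. By the union bound, all members lose it with conditional probability at least $1/2$. ∎

### B. Proof of Proposition 2

Some member finds the transmitted word $c$ with probability at least $1/(2P)$. We work in its coordinates and denote its set of information indices by $\mathcal A$.

The noise $\nu=\mathbf y^c$ has i.i.d. entries and determines all $\lambda^{(v)}$. The member fails if $\lambda^{(v)}<0$ for some $v\in\mathcal A$, and each zero value on $\mathcal A$ halves its probability of success. Let $\mathcal S$ be the set of possible noise vectors that give no negative value and at most $\log4P$ zero values on $\mathcal A$. Then $\Pr[\nu\in\mathcal S]\ge1/(4P)$.

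Let $\nu'$ be a point of $\mathcal S$ nearest to $\nu$ in Hamming distance, and let $\delta$ be the mean of this distance. The bounded differences inequality [19] gives $\Pr[\nu\in\mathcal S]\le e^{-2\delta^2/n}$. Hence $\delta\le\sqrt{n\log4P}$.

Now transmit a uniformly random binary word $X$, with coefficient vector $U$. Put $Y=\nu^X$ and $Y'=(\nu')^X$. Let $J$ record the positions where $Y'$ differs from $Y$ and the values of $Y'$ there. Let it also record, in order, the bits $U_v$ with $v\in\mathcal A$ for which $\nu'$ gives a zero ratio. Then $H(J)=O(m(\delta+1)+\log4P)$.

For $v\in\mathcal A$, the bit $U_v$ is determined by $(Y,J,U_{<v})$, by running the SC recursion on $Y'$. Writing $I_v=I(W^{(v)})$, we obtain
$$\sum_{v\in\mathcal A}(1-I_v)=\sum_{v\in\mathcal A}I(U_v;J\mid Y,U_{<v})\le H(J).$$
Consequently,
$$nI(W)-|\mathcal A|=\sum_{v\notin\mathcal A}I_v-\sum_{v\in\mathcal A}(1-I_v)\ge n\Delta_n-2H(J).$$
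This proves the bound when $\log4P\le n$, and otherwise the bound is trivial.

One polarization step changes a capacity $I$ by $\pm\eta$, where $\eta\le I(1-I)$ [18, eqs. (23), (24)]. The mean of $I(1-I)$ therefore retains at least $3/4$ of its value. Thus $\Delta_n\ge I(W)(1-I(W))n^{-\log(4/3)}$. The last claim follows from $\log(4/3)<5/12$. ∎

## IV. Partially Symmetric Polynomial Codes

A monomial code of constant rate contains a monomial of weight at most $n^{1/2+o(1)}$. No decoder can improve the exponent $1/2$ for such a code, so polynomial codes are necessary.

In this section $m$ is sufficiently large. Set
$$r=\lfloor(\log m)^{1/5}\rfloor,\qquad k=r^3,\qquad K=rk,\qquad p=\lceil8\log m\rceil.$$
Choose an integer $0\le b\le m-m/r$. The choice $b=0$ corresponds to decoding without lists. Put
$$q=\Big\lfloor\frac{m-b-6\log m}{K}\Big\rfloor,\qquad s=Kq,\qquad a=m-b-s,$$
$$Q=2^q,\qquad N=2^s=Q^K,\qquad \ell=Q^k=N^{1/r},\qquad B=2^b.$$
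Uniformly in $b$, we have $m^6\le2^a\le m^7$, $q=m^{1-o(1)}$ and $\ell=n^{o(1)}$.

Fix a basis of $\mathbb F_Q$ over $\mathbb F_2$. In decoding order, a coordinate is then a triple
$$(\alpha,\beta,\gamma)\in\mathbb F_2^a\times\mathbb F_Q^K\times\mathbb F_2^b.$$

**Definition 2.** The code $\mathcal C_{m,b}$ is the product $\mathcal P\otimes\mathcal L\otimes\mathcal D$ of the following codes.

1. $\mathcal P$ is the polar code of length $2^a$ spanned by the monomials $x^\sigma$ with $\sigma\in\mathcal G=\{\sigma:Z(W^{(\sigma)})\le2^{-m^2}\}$.
2. $\mathcal L$ consists of the functions $f:\mathbb F_Q^K\to\mathbb F_2$ of degree at most $s/2+s^{2/3}$ whose restriction $t\mapsto f(\beta+t\beta')$ to every $\mathbb F_Q$-line has degree at most $q-p$. All degrees refer to binary variables.
3. $\mathcal D$ is a maximal linear code of length $B$ and minimum distance at least $B/m$.

Write $v\in\{0,1\}^s$ as $K$ consecutive groups of $q$ digits. We call $v$ *regular* if every group has at least $p$ zeros and $z(v)\ge s/2-s^{2/3}$.

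**Proposition 3.** *The code $\mathcal L$ is invariant under the affine group of $\mathbb F_Q^K$. It has rate $1-o(1)$ and minimum distance at least $N/Q$, and its codewords involve only monomials $x^v$ with $v$ regular. The code $\mathcal C_{m,b}$ has rate $I(W)-o(1)$.*

To choose the permutations, split $\mathbb F_Q^K$ into $r$ *windows* $\mathbb F_Q^k$. For $i\in[P]$, let
$$g_i=\operatorname{diag}(A_{i,0},\dots,A_{i,r-1}),$$
where the matrices $A_{i,j}$ are independent and uniform in $GL(k,Q)$. They are drawn once and then fixed. Member $i$ moves the symbol at $(\alpha,\beta,\gamma)$ to $(\alpha,g_i\beta,\gamma)$. This is an automorphism of $\mathcal C_{m,b}$.

We also need to measure the effect of unreliable symbols on the SC recursion. Given a real function $\psi$ of binary variables and a string $v$, eliminate the variables in order. Take the maximum over the $j$th variable if $v_j=1$, and the average if $v_j=0$. Denote the result by $\mu_v(\psi)$. The operation $\mu_v$ is monotone and subadditive, and it commutes with adding constants. When all variables are eliminated, every set $E$ satisfies
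$$\mu_v(\mathbf 1_E)\le\min\{1,\;|E|2^{-z(v)}\}. \tag{3}$$

**Proposition 4.** *Let $P\le\sqrt N$. With probability $1-o(1)$, the maps $g_i$ have the following property. For every $E\subseteq\mathbb F_Q^K$ there are numbers $\varphi_i(E)\ge0$ such that*
$$\mu_v(\mathbf 1_{g_iE})\le K2^{-p}+\varphi_i(E) \tag{4}$$
*for all $i$ and all regular $v$, and*
$$\frac1P\sum_i\varphi_i(E)\le\frac{\ell^6|E|}{P\sqrt N}. \tag{5}$$

**Proposition 5.** *Let $P\le\sqrt N$, and let the maps $g_i$ have the property in Proposition 4. They give a $(P,2^{B-1})$-decoder for $\mathcal C_{m,b}$ with*
$$P_e\le3n^{-w},\qquad w=\frac{PB\sqrt N}{4m^8\ell^6}.$$

### A. Proof of Proposition 3

Invertible affine maps over $\mathbb F_Q$ preserve lines and binary degrees, so they preserve $\mathcal L$.

A codeword has even weight on each line, since its degree there is less than $q$. Each of the $(N-1)/(Q-1)$ lines through a point of its support therefore contains another such point. This gives the distance bound.

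Consider a monomial of degree greater than $q-p$ in one group of variables. Its coefficient in $f\in\mathcal L$ is a function of the other groups. This function vanishes identically, by the condition on axis-parallel lines. Together with the bound on the total degree, this proves regularity.

For the rate we adapt the counting argument of [16]. The line conditions are linear equations with binary coefficients. Their solution space thus has the same dimension when $f$ takes values in $\mathbb F_Q$. The $N$ functions
$$\beta_1^{e_1}\cdots\beta_K^{e_K},\qquad e_i\in[Q],$$
are linearly independent over $\mathbb F_Q$. We show that almost all of them are solutions.

Let $c_j$ be the number of exponents $e_i$ whose $j$th binary digit is 1. On a line, the function is a linear combination of powers $t^e$ with
$$e=\sum_{j\in[q]}c'_j2^j,\qquad0\le c'_j\le c_j\le K.$$
With $\kappa=\lceil\log K\rceil$, we have $e<2^{q+\kappa}$. Each map $t\mapsto t^{2^j}$ is $\mathbb F_2$-linear. Hence the binary degree of $t^e$ is at most the number of ones in the binary expansion of $e$.

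Choose $\lfloor q/(\kappa+1)\rfloor$ disjoint intervals of length $\kappa+1$ in $[q]$. Call an interval $\{u,\dots,u+\kappa\}$ *empty* if $c_j=0$ throughout it. In that case the terms with $j<u$ sum to less than $2^{u+\kappa}$, so digit $u+\kappa$ of $e$ is zero. If at least $p+\kappa$ intervals are empty, every $e$ has at most $q-p$ ones, as required.

For uniform exponents, the $m^{1-o(1)}$ intervals are empty independently, each with probability $2^{-K(\kappa+1)}=m^{-o(1)}$. Since $p+\kappa=O(\log m)$, Chebyshev's inequality shows that the line conditions have codimension $o(N)$. The condition on the total degree also has codimension $o(N)$, by Hoeffding's inequality.

Finally, for every $\theta<1/2$, the fraction of $\sigma\in\{0,1\}^a$ with $Z(W^{(\sigma)})\le2^{-2^{\theta a}}$ tends to $I(W)$ [3]. As $2^{a/3}\ge m^2$, the rate of $\mathcal P$ is $I(W)-o(1)$. By maximality, $\mathcal D$ has covering radius less than $B/m$. Its rate is therefore at least $1-h_2(1/m)$, where $h_2$ is the binary entropy. ∎

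### B. Proof of Proposition 4

We first study one window. For $F\subseteq\mathbb F_Q^h$, define
$$\partial F=\{\beta\in\mathbb F_Q^{h-1}:(t,\beta)\in F\text{ for at least two values of }t\}.$$
A matrix $A\in GL(k,Q)$ *clears* $F\subseteq\mathbb F_Q^k$ if $\partial^k(AF)=\emptyset$. We call $F$ *light* if $|F|\le\ell^{1-3/r}$.

By (3), eliminating one group of variables of a regular index turns $\mathbf 1_F$ into a function bounded by $2^{-p}+\mathbf 1_{\partial F}$. If $\hat v$ is the part of a regular index in one window, repeating this $k$ times gives
$$\mu_{\hat v}(\mathbf 1_{AF})\le k2^{-p}+\mathbf 1[A\text{ does not clear }F]. \tag{6}$$

Although a window has only $N^{1/r}$ points, the probability of not clearing a light set is as small as $1/N$. The proof exposes a random linear map one dimension at a time, as in the analysis of linear hashing in [17].

**Lemma 1.** *A uniform $A\in GL(k,Q)$ clears a fixed light set with probability at least $1-1/N$.*

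*Proof.* Take independent uniform matrices $T_j\in GL(k-j,Q)$ for $j\in[k]$. Put $F_0=F$ and $F_{j+1}=\partial(T_jF_j)$. Since $\partial(\operatorname{diag}(1,T)F)=T\,\partial F$, we have $F_k=\partial^k(AF)$ for the uniformly distributed matrix
$$A=\operatorname{diag}(I_{k-1},T_{k-1})\cdots\operatorname{diag}(I_1,T_1)\,T_0.$$

Let $\rho_j=|F_j|/Q^{k-j}$. We always have $\rho_{j+1}\le Q\rho_j$. With $h=k-j$, the matrix $T_j$ sends two distinct points to a common line parallel to the first axis with probability $(Q-1)/(Q^h-1)\le Q^{1-h}$. Counting pairs gives $\mathbb E[\rho_{j+1}\mid F_0,\dots,F_j]\le Q^2\rho_j^2$. By Markov's inequality,
$$\Pr[\rho_{j+1}>\rho_j\mid F_0,\dots,F_j]\le Q^2\rho_j.$$

Put $\tau=r^2$, so that $\rho_0\le Q^{-3\tau}$. If $F_k\ne\emptyset$, then $\rho_k=1$ and the density has increased at least $\tau$ times. Just before each of its first $\tau$ increases, it was at most $Q^{-2\tau}$. A union bound over the times of these increases gives
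$$\Pr[F_k\ne\emptyset]\le k^\tau Q^{(2-2\tau)\tau}\le Q^{-\tau^2}=1/N,$$
where we used $k\le Q$ and $\tau\ge3$. ∎

Fix a window $j$ and a light set. The probability that $\ell$ or more of the matrices $A_{i,j}$ fail to clear it is at most $\binom P\ell N^{-\ell}\le1/\ell!$. There are $r$ windows and at most $2^\ell$ light sets. With probability at least $1-r2^\ell/\ell!=1-o(1)$, we therefore have the following:

$(*)$ *In every window, every light set is cleared by all but at most $\ell$ members.*

Assume $(*)$ and fix $E$. We separate $E$ into a part that shrinks quickly for every member and a part that troubles few members.

Start with $E_0=E$. For $j\in[r]$ and $E_j\subseteq(\mathbb F_Q^k)^{r-j}$, consider the fibers
$$\{t\in\mathbb F_Q^k:(t,\beta)\in E_j\},\qquad\beta\in(\mathbb F_Q^k)^{r-j-1}.$$
Let $E_{j+1}$ consist of the points $\beta$ whose fiber is not light. Let $X_{i,j}$ consist of those whose fiber is light but is not cleared by $A_{i,j}$.

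The sets $E_j$ do not depend on the member, and $|E_{j+1}|\le\ell^{-1+3/r}|E_j|$. Empty fibers are always cleared, and at most $|E_j|$ fibers are nonempty. Hence
$$|E_j|\le\ell^{3-j}|E|\quad(j\le r),\qquad\sum_i|X_{i,j}|\le\ell\,|E_j|\quad(j<r). \tag{7}$$

Let $v$ be regular, and let $g_i$ act on the remaining windows through its remaining diagonal blocks. By (6), eliminating window $j$ from $\mathbf 1_{g_iE_j}$ gives a function bounded by
$$k2^{-p}+\mathbf 1_{g_iE_{j+1}}+\mathbf 1_{g_iX_{i,j}}.$$
Put $\Gamma=2^{s/2-s^{2/3}}$. The part of $v$ after window $j$ has at least $\log\Gamma-(j+1)\log\ell$ zeros. By (3), the last summand contributes at most $|X_{i,j}|\ell^{j+1}/\Gamma$ after all further eliminations. Iterating on the middle summand proves (4) with
$$\varphi_i(E)=|E_r|+\frac1\Gamma\sum_{j\in[r]}\ell^{j+1}|X_{i,j}|.$$
By (7),
$$\frac1P\sum_i\varphi_i(E)\le\frac{\ell^3|E|}{N}+\frac{r\ell^5|E|}{P\Gamma}.$$
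This implies (5), since $P\le\sqrt N$ and $(r+1)2^{s^{2/3}}\le\ell$. ∎

### C. Proof of Proposition 5

Each member keeps all admissible extensions inside a block of $B$ indices, and keeps only the best path at the last index of the block. It stores at most $2^{B-1}$ paths. For $b=0$ this is plain SC decoding.

*Unreliable positions.* Define
$$E=\{(\beta,\gamma):\lambda^{(\sigma)}(\beta,\gamma)<2m\text{ for some }\sigma\in\mathcal G\},\qquad E^\gamma=\{\beta:(\beta,\gamma)\in E\}.$$
Different pairs $(\beta,\gamma)$ involve disjoint channel uses. By Markov's inequality applied to $e^{-\lambda^{(\sigma)}/2}$, each belongs to $E$ with probability at most $2^ae^m2^{-m^2}\le n^{-2}$. Therefore
$$\Pr[|E|>w]\le n^{-w}. \tag{8}$$

*Some member succeeds.* Suppose $|E|\le w$. Summing (5) over $\gamma$ shows that some member $i$ satisfies
$$\sum_\gamma\varphi_i(E^\gamma)\le\frac{B}{4m^8}. \tag{9}$$
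We pass to the coordinates of this member. Its permutation commutes with the first $a$ steps of the recursion, and it replaces $E^\gamma$ by $g_iE^\gamma$.

By (1), all values of $\lambda^{(\sigma)}$ are at least $-2^a(M+a)\ge2m-m^8$. Thus, for $\sigma\in\mathcal G$,
$$\lambda^{(\sigma)}(\cdot,\gamma)\ge2m-m^8\,\mathbf 1_{g_iE^\gamma}.$$
Follow the next $s$ steps along a regular $v$, dividing by 2 at each digit 0. A digit 0 then takes an average. By (1), a digit 1 gives at least the minimum minus $\ln2$. Induction and (4) yield
$$2^{-z(v)}\lambda^{(\sigma v)}(\gamma)\ge2m-s\ln2-m^8\mu_v(\mathbf 1_{g_iE^\gamma})\ge\frac m2-m^8\varphi_i(E^\gamma).$$
Every nonzero $e\in\mathcal D$ has weight at least $B/m$. By (9),
$$2^{-z(v)}\sum_{\gamma:\,e(\gamma)=1}\lambda^{(\sigma v)}(\gamma)\ge\frac B2-\frac B4>0. \tag{10}$$

Suppose that the member enters a block $\sigma v$ with the correct prefix. By the product structure and Proposition 3, every admissible continuation differs from the correct one by some $e\in\mathcal D$. Moreover, $e=0$ unless $\sigma\in\mathcal G$ and $v$ is regular. By (2) and (10), the correct continuation has strictly the largest metric. Induction over the blocks shows that this member finds the transmitted word.

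*Final selection.* It remains to bound the probability that another codeword is at least as likely as the transmitted one. Consider an auxiliary decoder. It first applies SC decoding of $\mathcal P$ at each $(\beta,\gamma)$, which is correct outside $E$. For each $\alpha$, it then finds a nearest word of $\mathcal L\otimes\mathcal D$.

The code $\mathcal L\otimes\mathcal D$ has distance at least $NB/(Qm)>2w$. By (8), the auxiliary decoder errs with probability at most $n^{-w}$. The same bound then holds for maximum likelihood decoding with uniform tie-breaking. That decoder errs with probability at least $1/2$ whenever another codeword is at least as likely as the transmitted one. This event therefore has probability at most $2n^{-w}$. Adding (8) completes the proof. ∎

### D. Proof of Theorem 1

Proposition 1 gives the upper bound on $-\log P_e^*$. For $P\le n$ we use $\log2PL\le(m+1)\log2L$, and for $P>n$ we use $P_e\ge\varepsilon^n/2$.

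For the lower bound, take the code $\mathcal C_{m,b}$ with
$$b=\min\{\lfloor\log\log2L\rfloor,\ \lfloor m-m/r\rfloor\}.$$
Its rate exceeds $R$ for large $m$, and $2^{B-1}\le L$. Apply Proposition 5 with $\min\{P,\lfloor\sqrt N\rfloor\}$ members, repeating members if necessary. Since $NB=n^{1-o(1)}$ and $\ell=n^{o(1)}$,
$$w=n^{-o(1)}\min\{n,\;P\sqrt{nB}\}.$$
Finally, $B\ge\frac12\min\{\log2L,\,n^{1-1/r}\}$, which gives the required bound. For $L=1$ we have $b=0$, whatever $P$ is. ∎

## V. Discussion

The code $\mathcal C_{m,0}$ is invariant under a group acting doubly transitively on the values of its last $m-O(\log m)$ variables. This is compatible with the bounds of [1], which concern the smallest derivatives and hence the first step of decoding. Our decoder reaches the symmetric variables after $O(\log m)$ steps of polarization, when the channels still in use are almost noiseless. Symmetry then costs a vanishing fraction of the rate.

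Each SC member performs $O(n\log n)$ message updates and at most $O(n^2)$ binary operations for the dynamic frozen symbols. The decoder with $\sqrt n$ members therefore runs in polynomial time.

Our result is asymptotic. The $o(1)$ term in the exponent of Theorem 1 is $O((\log\log n)^{-1/5})$, and the construction does not give codes of practical length. The permutations are chosen at random, and an explicit choice remains open. For $L>1$ we reduce the list to one path at block boundaries. The converse also covers the usual constant list size, but we have not proved a matching construction for it.

## VI. Conclusion

For BMS channels with finite output alphabet and fixed rates below capacity, we determined the best reliability of polar-like decoding with $P$ permutations and at most $L$ paths per permutation, up to a factor $n^{o(1)}$ in $-\log P_e$. With suitable partially symmetric polynomial codes, polynomially many SC decoders reach error probabilities that require $2^{n^{\Omega(1)}}$ paths in a single list decoder. The gap to capacity caused by unpolarized channels, on the other hand, persists for ensembles of up to $2^{n^{1/6}}$ SC decoders.
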